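\documentclass{article}
\usepackage{natbib,fullpage,amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\g}{\bm{g}}
\newcommand{\h}{\bm{h}}
\newcommand{\n}{\bm{n}}
\newcommand{\F}{\bm{F}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vc}{\bm{c}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vt}{\bm{\theta}}
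\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Upper Exactness Characterizes No Regret for Gradient Descent,\\ Mirror Descent and Follow-the-Regularized-Leader}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First-order online algorithms compete with many action-dependent deviations, including all proximal maps and all smooth maps whose displacement is exact. We determine the whole class of such deviations for gradient descent, mirror descent and follow-the-regularized-leader (FTRL) on a compact convex action set. The deviation may be any self-map of that set. The algorithm has no regret against it if and only if its displacement satisfies a one-sided potential inequality in the dual state, a property we call upper exactness. For continuous deviations, constrained mirror descent has no regret precisely when all circulations vanish. This removes the curvature, Lipschitz and ambient regularity assumptions of Soleymani, Farina and Jaillet and answers a question they raised. We also characterize polynomial regret rates. In particular, gradient descent with the standard step size has $O(\sqrt T)$ regret against a map if and only if some interpolation of that map with the identity is proximal. Strictly more maps have sublinear regret.
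\end{abstract}

\section{Introduction}

Online gradient descent (OGD) was designed to compete with the best fixed action in a convex set $K$ \citep{zinkevich}. Its iterates turn out to compete also with many comparators $\phi(\x_t)$ that depend on the action played. \citet{cai} prove $O(\sqrt T)$ regret whenever $\phi$ is a proximal map. \citet{sfj} prove it whenever $\phi$ maps $K$ to itself and its displacement $\x-\phi(\x)$ is the gradient of a smooth potential. They give analogues for mirror descent and FTRL, and they show that a continuous displacement with nonzero circulation allows linear regret.

These results leave a gap between the two directions. The lower bound needs only continuity. The upper bound for constrained mirror descent needs a Lipschitz displacement, a potential defined on a neighborhood of the dual state space, and a curvature bound on that potential. \citet[Section~11]{sfj} ask how far these assumptions can be weakened. For discontinuous maps, circulation is not even the right criterion. On $[-1,1]$, the maps $\sgn(x)$ and $x-\frac12\sgn(x)$ both have zero circulation, but OGD has $O(\sqrt T)$ regret against the first and linear regret against the second.

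We close the gap for every map $\phi:K\to K$. Write $\F(\vt)$ for the displacement at the dual state $\vt$. Our main result, Theorem~\ref{thm:main}, says that the algorithm has no regret against $\phi$ if and only if, for each $\eps>0$, some function $\Psi$ satisfies
\[
\Psi(\vt')\le\Psi(\vt)+\ip{\F(\vt)}{\vt'-\vt}+\eps\norm{\vt'-\vt}
\]
for all sufficiently close pairs of states. For OGD this means that the displacement selects supergradients of a semiconcave function with an arbitrary modulus.

The hardest case is constrained mirror descent with a mirror map that is not Lipschitz. There a projection can move the dual state much farther than the step size, and the state space can be very irregular. For sufficiency, we bound the total length of the dual trajectory. For necessity, we must pass from the cycles an adversary can exploit, where each step costs one round, to cycles whose steps have many different scales. We do this with a combinatorial result: for bounded vector fields, cycles with boundedly many points control all cycles.

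We then specialize the characterization. For continuous maps it reduces to zero circulation (Theorem~\ref{thm:continuous}). For OGD, smooth mirror maps, and FTRL with a bounded regularizer, each polynomial regret bound is equivalent to a one-sided H\"older bound on the potential (Theorem~\ref{thm:rates}). Finally, a short example settles the second question of \citet{sfj}, on equilibria with a density.

\paragraph{Contributions relative to prior work.}
Compared with \citet{sfj}, we replace a sufficient condition and a separate obstruction by one equivalence, with no assumption on the deviation. Compared with \citet{cai}, we prove the converse of their theorem: up to interpolation with the identity, proximal maps are the only maps against which OGD with step size $T^{-1/2}$ has $O(\sqrt T)$ regret (Corollary~\ref{cor:prox}). The no-regret class contains maps that lie in neither of the earlier classes (Example~\ref{ex}).

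\section{Related Work}

Regret against a family $\Phi$ of self-maps was introduced by \citet{gj} and developed for convex sets by \citet{ggm}. That literature fixes $\Phi$ and designs an algorithm. We fix the algorithm and ask for the largest $\Phi$.

\citet{ahunbay} shows that projected gradient dynamics control infinitesimal deviations along suitable gradient fields. \citet{sfj} develop the theory for feasible maps and for all three algorithms. We use their setting and their adversary, which drives the state around a loop and which they relate to a construction of Ahunbay. They compare their class with proximal maps of weakly convex functions. The current version of \citet{cai} covers all proper lower-semicontinuous functions, for both OGD and mirror descent, and so includes discontinuous maps. It also identifies Euclidean proximal maps with cyclically monotone maps, following \citet{gn}. Our comparisons are with this stronger version.

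The function classes that arise here are classical. Semiconcave functions with a general modulus are treated by \citet{cs}. Their negatives correspond to the lower-$C^1$ functions of \citet{spingarn}. On open sets, \citet{dgp} characterize the subdifferentials of these functions by cyclic submonotonicity, extending \citet{rockafellar}. Upper exactness is a uniform condition of the same kind, on a closed set that need not be convex, and we build potentials by Rockafellar's formula. What is new is the equivalence with no regret. Our chain rule along curves is of the type studied by \citet{bp}.

\section{Setting and Notation}

Let $K\subseteq\R^d$ be compact and convex, with diameter $\Delta>0$. We work in the affine hull of $K$ and take all gradients there, so we may assume that $K$ contains a closed ball with center $\vc$ and radius $r>0$. The norm is Euclidean and the loss vectors satisfy $\norm{\g_t}\le1$. Another norm or bound changes only constants. We write $N_K(\x)$ for the normal cone and $D_R(\y,\x)=R(\y)-R(\x)-\ip{\nabla R(\x)}{\y-\x}$ for the Bregman divergence.

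For a regularizer $R$, put $R^*(\vt)=\sup_{\x\in K}\{\ip{\vt}{\x}-R(\x)\}$ and $Q=\nabla R^*$. The algorithm keeps a state $\vt_t$ in a set $\Theta$, starts from a fixed $\vt_1\in\Theta$, and plays $\x_t=Q(\vt_t)$. There are two cases, and $Q:\R^d\to K$ is continuous in both.

\paragraph{Mirror descent (MD).}
Here $R$ is differentiable near $K$ and strictly convex on $K$, and $\nabla R$ is continuous on $K$. The state space $\Theta=\nabla R(K)$ is compact and connected. The update is $\x_{t+1}=Q(\vt_t-\eta\g_t)$ and $\vt_{t+1}=\nabla R(\x_{t+1})$. OGD is the case $R=\frac12\norm{\cdot}^2$, where $\Theta=K$.

\paragraph{FTRL.}
Here $R$ is proper, closed and convex, $\overline{\dom R}=K$, and $R^*$ is differentiable. The state space is $\Theta=\R^d$ and the update is $\vt_{t+1}=\vt_t-\eta\g_t$. This case includes mirror descent with a Legendre regularizer, such as multiplicative weights.

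\medskip
A \emph{deviation} is any map $\phi:K\to K$, not necessarily measurable. Its displacement and worst-case regret are
\[
\F(\vt)=Q(\vt)-\phi(Q(\vt)),\qquad
\Reg_T(\eta)=\sup_{\g_1,\dots,\g_T}\sum_{t=1}^T\ip{\g_t}{\F(\vt_t)} .
\]
Note that $\norm{\F}\le\Delta$ and $\Reg_T(\eta)\ge0$. The algorithm has \emph{no regret} against $\phi$ if $\Reg_T(\eta_T)=o(T)$ whenever $\eta_T\to0$ and $T\eta_T\to\infty$.

A \emph{$\delta$-chain} is a sequence $\z_0,\dots,\z_n$ in $\Theta$ whose steps have norm at most $\delta$. It is \emph{closed} if $\z_n=\z_0$. Its \emph{length} is $\sum_{i<n}\norm{\z_{i+1}-\z_i}$ and its \emph{gain} is $\sum_{i<n}\ip{\F(\z_i)}{\z_i-\z_{i+1}}$. Define
\[
\kappa(\delta)=\sup\Big\{\frac{\text{gain}}{n\delta}\;:\;\text{closed $\delta$-chains with $n\ge1$ steps}\Big\}.
\]
Then $0\le\kappa\le\Delta$, and $\delta\kappa(\delta)$ is nondecreasing.

Appendix~\ref{app:prelim} collects preliminary lemmas. Appendix~\ref{app:short} proves the result on short cycles, and Appendix~\ref{app:proofs} gives the other deferred proofs in order.

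\section{Upper Exactness is Equivalent to No Regret}\label{sec:main}

\begin{definition}[Upper exact deviation]
A function $\Psi:\Theta\to\R$ is an \emph{$\eps$-potential} for $\phi$ if there is $\delta>0$ such that
\begin{equation}\label{eq:pot}
\Psi(\vt')\le\Psi(\vt)+\ip{\F(\vt)}{\vt'-\vt}+\eps\norm{\vt'-\vt}
\end{equation}
for all $\vt,\vt'\in\Theta$ with $\norm{\vt'-\vt}\le\delta$. The deviation is \emph{upper exact} if it has an $\eps$-potential for every $\eps>0$.
\end{definition}

\begin{theorem}\label{thm:main}
For MD or FTRL, and for every map $\phi:K\to K$, the following are equivalent.
\begin{enumerate}
\item[(i)] The algorithm has no regret against $\phi$.
\item[(ii)] The deviation $\phi$ is upper exact.
\item[(iii)] $\kappa(\delta)\to0$ as $\delta\downarrow0$.
\end{enumerate}
For MD, they are also equivalent to
\begin{enumerate}
\item[(iv)] $\Reg_T(T^{-1/2})=o(T)$.
\end{enumerate}
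\end{theorem}

In the usual geometries one potential serves for every $\eps$. Call $\Theta$ \emph{quasiconvex} if any two of its points are joined by a path in $\Theta$ whose length is at most a fixed multiple of their distance. This holds for OGD, for FTRL, and for MD when $R$ is strongly convex with Lipschitz gradient.

\begin{corollary}\label{cor:single}
Suppose $\Theta$ is quasiconvex. The algorithm has no regret against $\phi$ if and only if there are $\Psi:\Theta\to\R$ and a nondecreasing $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0+)=0$ such that
\begin{equation}\label{eq:semi}
\Psi(\vt')\le\Psi(\vt)+\ip{\F(\vt)}{\vt'-\vt}+\norm{\vt'-\vt}\,\omega(\norm{\vt'-\vt})
\qquad(\vt,\vt'\in\Theta).
\end{equation}
For OGD, \eqref{eq:semi} gives $\Reg_T(\eta)\le\Delta^2/\eta+T(\omega(\eta)+\eta)$.
\end{corollary}

The next two subsections give the main ingredient of each direction.

\subsection{The Boundary Residual Needs No Regularity}

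One step of MD from $\vt=\nabla R(\x)$ with $\h=\eta\g$ leads to $\x^+=Q(\vt-\h)$ and $\vt^+=\nabla R(\x^+)$. By optimality, $\n:=\vt-\h-\vt^+$ lies in $N_K(\x^+)$. Put $W(\x)=D_R(\vc,\x)\ge0$ and $\overline W=\max_KW$.

\begin{lemma}\label{lem:boundary}
For every deviation and every step of MD,
\begin{align}
\ip{\h}{\F(\vt)}&\le\ip{\F(\vt)}{\vt-\vt^+}+\ip{\h}{\x-\x^+},\label{eq:residual}\\
W(\x)-W(\x^+)&\ge\ip{\h}{\x^+-\vc}+r\norm{\n}.\label{eq:ball}
\end{align}
Moreover, $\norm{\x^+-\x}+\norm{\vt^+-\vt}\le\mu(\norm{\h})$ for a nondecreasing function $\mu$ with $\mu(0+)=0$.
\end{lemma}

\begin{proof}
Since $\phi(\x)\in K$, we have $\ip{\n}{\phi(\x)-\x^+}\le0$. Together with monotonicity of $\nabla R$, this gives
\[
-\ip{\n}{\F(\vt)}\le\ip{\n}{\x^+-\x}=\ip{\vt-\vt^+-\h}{\x^+-\x}\le\ip{\h}{\x-\x^+},
\]
which is \eqref{eq:residual}. The three-point identity reads
\[
W(\x)-W(\x^+)=D_R(\x^+,\x)+\ip{\h+\n}{\x^+-\vc}.
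\]
Testing $\n\in N_K(\x^+)$ against the ball around $\vc$ gives $\ip{\n}{\x^+-\vc}\ge r\norm{\n}$, and \eqref{eq:ball} follows. The last claim holds because $Q$ and $\nabla R\circ Q$ are uniformly continuous on bounded sets.
\end{proof}

Inequality \eqref{eq:residual} tests the new normal vector against the old comparator $\phi(\x)$, in the spirit of the analysis of \citet{cai}. \citet{sfj} test it against $\phi(\x^+)$, which is why they need a Lipschitz displacement. Inequality \eqref{eq:ball} is a Bregman form of the interior-ball estimate for reflected paths \citep{tanaka}. Summing it bounds the length of the dual trajectory:
\begin{equation}\label{eq:length}
\sum_{t=1}^T\norm{\vt_{t+1}-\vt_t}\le\frac{\overline W}{r}+\Big(1+\frac\Delta r\Big)\eta T .
\end{equation}
The errors in \eqref{eq:pot} are therefore affordable even when some dual steps are much longer than $\eta$.

\subsection{Short Cycles Control All Cycles}

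Condition (iii) bounds the gain of a closed chain in terms of its number of steps. A potential requires a bound in terms of its length, which is much stronger when a few long steps are mixed with many short ones. The next result connects the two.

A \emph{marked path} is a sequence $P=((\z_i,\va_i))_{i=0}^n$ in $\R^d\times\R^d$ whose \emph{marks} satisfy $\norm{\va_i}\le\Delta$. Put
\[
\ell(P)=\sum_{i<n}\norm{\z_{i+1}-\z_i},\qquad
\Gamma(P)=\sum_{i<n}\ip{\va_i-\va_n}{\z_i-\z_{i+1}} .
\]
When $\va_i=\F(\z_i)$, the number $\Gamma(P)$ is the gain of the closed chain $\z_0,\dots,\z_n,\z_0$. Call $P$ \emph{$N$-tame} if every subsequence $P'$ with at most $N$ entries satisfies $\Gamma(P')\le\ell(P')/N$.

\begin{proposition}\label{prop:short}
For every $\eps>0$ there is $N=N(d,\Delta,\eps)$ such that every $N$-tame marked path satisfies $\Gamma(P)\le\eps\,\ell(P)$.
\end{proposition}

The proof considers a minimal set of marks that attains the worst ratio $\Gamma/\ell$. Stretches that omit part of this set have a smaller ratio. Stretches that visit enough of it are held close to one another, in the directions that matter, by the two-point inequalities.

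\section{Circulation is the Only Obstruction for Continuous Deviations}\label{sec:cont}

For continuous maps, the obstruction of \citet{sfj} is the only one, once it is tested on all Lipschitz loops of states.

\begin{theorem}\label{thm:continuous}
Let $\phi$ be continuous. For FTRL, assume also that $Q$ is uniformly continuous, as it is when $R$ is uniformly convex. Then the algorithm has no regret against $\phi$ if and only if
\begin{equation}\label{eq:circ}
\oint_\gamma\ip{\F(\vt)}{\dd\vt}=0\qquad\text{for every closed Lipschitz path $\gamma$ in $\Theta$.}
\end{equation}
Condition \eqref{eq:circ} holds whenever $\F$ is the restriction to $\Theta$ of the gradient of a function differentiable near $\Theta$. For MD with $R$ strongly convex and $\nabla R$ Lipschitz, it is enough to check \eqref{eq:circ} on loops in $\nabla R(\inte K)$.
\end{theorem}

Thus MD has no regret against every continuous deviation that is mirror-exact in the sense of \citet[Section~8.4]{sfj}. Their relative-curvature and Lipschitz assumptions can be dropped, and their ambient potential can be replaced by the intrinsic condition \eqref{eq:circ}, which is necessary. For FTRL, no bound on the oscillation of the potential is needed either, because $\phi(K)\subseteq K$ already limits how fast the potential can decrease (Lemma~\ref{lem:floor}).

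\section{The Modulus of the Potential Determines the Rate}\label{sec:rates}

We call MD \emph{smooth} if $R$ is $C^2$ near $K$ and $\nabla^2R$ is Lipschitz and positive definite on $K$. OGD is smooth. The deviation remains arbitrary.

\begin{theorem}\label{thm:rates}
Consider smooth MD, or FTRL with $R$ bounded on $K$. For $0<\alpha\le1$ and every $\phi:K\to K$, the following are equivalent.
\begin{enumerate}
\item[(i)] There is $C$ such that $\Reg_T(\eta)\le C(1/\eta+\eta^\alpha T)$ for all $T$ and all $\eta\in(0,1]$.
\item[(ii)] Inequality \eqref{eq:semi} holds for some $\Psi$ with $\omega(s)=Ls^\alpha$ for some $L\ge0$.
\end{enumerate}
For smooth MD, they are also equivalent to
\begin{enumerate}
\item[(iii)] $\Reg_T(T^{-1/(1+\alpha)})=O(T^{1/(1+\alpha)})$.
\end{enumerate}
\end{theorem}

At $\alpha=1$, the potential can be converted into a proximal generator.

\begin{corollary}\label{cor:prox}
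For smooth MD, $\Reg_T(T^{-1/2})=O(\sqrt T)$ if and only if there are $\lambda\in(0,1]$ and a proper lower-semicontinuous $f:K\to\R\cup\{+\infty\}$ such that
\[
(1-\lambda)\x+\lambda\phi(\x)\in\argmin_{\y\in K}\{f(\y)+D_R(\y,\x)\}\qquad(\x\in K).
\]
\end{corollary}

Sufficiency follows from \citet{cai} by rescaling the displacement. The new statement is necessity. The following example shows that sublinear regret reaches further.

\begin{example}\label{ex}
Run OGD on $[-1,1]$ and let $\phi_\alpha(x)=x-\frac12\sgn(x)|x|^\alpha$. Alternating between $\pm\delta/2$ gives $\kappa(\delta)\ge\frac12(\delta/2)^\alpha$ for $\delta\le1$. For $0<\alpha<1$, Theorem~\ref{thm:rates} and Lemma~\ref{lem:lower} show that $\Reg_T(T^{-1/2})$ has exact order $T^{1-\alpha/2}$. For $\alpha=0$ the regret is linear.

The map $\sgn(x-\frac12)$ is upper exact, with potential $\frac12x^2-|x-\frac12|$. Its average with $\phi_{1/2}$ is therefore upper exact, and OGD has no regret against it. This average is discontinuous, so it is not an exact-form deviation. The same alternation shows that its $\kappa(\delta)$ is at least of order $\sqrt\delta$, so no interpolation of it with weight $\lambda>0$ is proximal.
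\end{example}

\section{Conservative Correlated Equilibria with a Density}

A distribution of play is a \emph{conservative correlated equilibrium} if no player gains in expectation from a deviation whose displacement is the gradient of a $C^{1,1}$ potential. It is a \emph{correlated equilibrium} if no player gains from any Borel deviation. \citet{sfj} separate these notions with a singular distribution and ask whether a joint density is possible. Their game works with a different distribution, and it does so for the whole class of Theorem~\ref{thm:main}.

\begin{proposition}
There are a two-player convex game and a distribution with a smooth positive joint density such that no Borel deviation that is upper exact for OGD is profitable, while a linear deviation is profitable. In particular, the distribution is a conservative correlated equilibrium but not a correlated equilibrium.
\end{proposition}

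\begin{proof}
Both players act in the unit disk. Let $J$ be the rotation by $\pi/2$. At the profile $(\x,\y)$, the first player loses $\ip{J\y}{\x}$ and the second loses nothing. Give $(X,Y)$ the density $\pi^{-2}(1+\frac12\ip{\x}{\y})$. Then $X$ is uniform and $\E[Y\mid X]=X/8$. In polar coordinates, the first player's gain from $\phi$ is
\[
\frac18\,\E\ip{JX}{\F(X)}=\frac1{8\pi}\int_0^1 s\oint_{\norm{\x}=s}\ip{\F(\x)}{\dd\x}\,\dd s .
\]
If $\phi$ is upper exact, each inner integral vanishes by Lemma~\ref{lem:chain}. The deviation $\phi(\x)=-J\x$ gains $\frac18\E\norm{X}^2=\frac1{16}$.
\end{proof}

\section{Conclusion}

On a compact action set, the three algorithms have no regret against exactly the upper exact deviations. Zero circulation is the form this condition takes for continuous maps. For smooth mirror descent, proximality after interpolation is the form it takes at the rate $\sqrt T$.

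Two questions remain for mirror maps that are merely continuous. Our proof of Proposition~\ref{prop:short} gives no bound on $N$, and we do not characterize rates in that setting. We also leave open whether interior loops suffice in Theorem~\ref{thm:continuous} when $\nabla R$ is not Lipschitz.

\appendix

\section{Preliminaries}\label{app:prelim}

\begin{lemma}[Chain rule]\label{lem:chain}
Every $\eps$-potential $\Psi$ is continuous. If $\gamma:[0,1]\to\Theta$ is Lipschitz, then so is $\Psi\circ\gamma$, and for almost every $s$,
\[
\big|(\Psi\circ\gamma)'(s)-\ip{\F(\gamma(s))}{\gamma'(s)}\big|\le\eps\norm{\gamma'(s)}.
\]
\end{lemma}

\begin{proof}
Using \eqref{eq:pot} in both orders gives $|\Psi(\vt')-\Psi(\vt)|\le(\Delta+\eps)\norm{\vt'-\vt}$ whenever $\norm{\vt'-\vt}\le\delta$. This proves the first two claims. Where both $\gamma$ and $\Psi\circ\gamma$ are differentiable, apply \eqref{eq:pot} with $\vt=\gamma(s)$ and $\vt'=\gamma(s\pm\tau)$, divide by $\tau$, and let $\tau\downarrow0$.
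\end{proof}

\begin{lemma}\label{lem:floor}
For FTRL and each $\lambda\in(0,1]$, there is $B_\lambda<\infty$ such that, for all $\eps>0$, every $\eps$-potential satisfies
\[
\Psi(\vt_1)-\Psi(\vt_1+\vv)\le B_\lambda+(\lambda\Delta+\eps)\norm{\vv}\qquad(\vv\in\R^d).
\]
If $R$ is bounded on $K$, this also holds for $\lambda=0$.
\end{lemma}

\begin{proof}
Let $\y$ maximize $\ip{\vv}{\cdot}$ over $K$. Then $\ip{\F(\vt)}{\vv}\ge\ip{\nabla R^*(\vt)-\y}{\vv}$ for all $\vt$. Lemma~\ref{lem:chain}, applied along the segment, gives
\[
\Psi(\vt_1+\vv)-\Psi(\vt_1)\ge R^*(\vt_1+\vv)-R^*(\vt_1)-\ip{\vv}{\y}-\eps\norm{\vv}.
\]
Put $\y_\lambda=(1-\lambda)\y+\lambda\vc$. We have $R^*(\vt_1+\vv)\ge\ip{\vt_1+\vv}{\y_\lambda}-R(\y_\lambda)$ and $\norm{\y_\lambda-\y}\le\lambda\Delta$. The claim follows with $B_\lambda$ equal to the supremum of $R+R^*(\vt_1)-\ip{\vt_1}{\cdot}$ over $(1-\lambda)K+\lambda\vc$. For $\lambda>0$ this is a compact subset of $\inte K=\inte\dom R$, where $R$ is continuous. For $\lambda=0$ the supremum is finite if $R$ is bounded.
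\end{proof}

\begin{lemma}\label{lem:connect}
For MD there is $\Lambda<\infty$ such that, for every $\delta>0$, any two states are joined by a $\delta$-chain with at most $\Lambda/\delta+1$ steps. They are also joined by a Lipschitz path in $\Theta$ of length at most $\Lambda$.
\end{lemma}

\begin{proof}
If $Q(\vt)\in\inte K$, then $\vt=\nabla R(Q(\vt))\in\Theta$. Since $Q$ is continuous, $\Theta$ contains an open ball $U$ around $\nabla R(\vc)$. Choose $r_0\in(0,r]$ such that $\nabla R(\x)\in U$ whenever $\norm{\x-\vc}\le r_0$. Given $\delta$, choose $\tau>0$ with $\mu(\tau)\le\frac12\min\{\delta,r_0\}$.

Start at any state. While $\norm{\x-\vc}>r_0$, take an MD step with $\h=\tau(\x-\vc)/\norm{\x-\vc}$. Then $\ip{\h}{\x^+-\vc}\ge\tau r_0/2$, so \eqref{eq:ball} gives
\[
W(\x)-W(\x^+)\ge\frac{r_0}2(\tau+\norm{\n})\ge\frac{r_0}2\norm{\vt^+-\vt}.
\]
The process therefore stops in $U$, after tracing a $(\delta/2)$-chain of length at most $2\overline W/r_0$. Do this from both given states, reverse one chain, and join the two by a subdivided segment in $U$. The result is a $(\delta/2)$-chain of length at most $\Lambda/2:=4\overline W/r_0+\operatorname{diam}U$.

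Keep its endpoints, and keep a point each time the length since the last kept point reaches $\delta/2$. This gives the required $\delta$-chain. Its linear interpolation on $[0,1]$ is $(\Lambda+\delta)$-Lipschitz. As $\delta\downarrow0$, the Arzel\`a--Ascoli theorem yields a $\Lambda$-Lipschitz limit, which lies in the closed set $\Theta$.
\end{proof}

\begin{lemma}\label{lem:lower}
For both algorithms, $\liminf_{T\to\infty}\Reg_T(\eta)/T\ge\kappa(\eta)$. For MD,
\[
\Reg_T(\eta)\ge T\kappa(\eta)-2\Delta(\Lambda/\eta+1).
\]
\end{lemma}

\begin{proof}
The losses $(\z_i-\z_{i+1})/\eta$ make either algorithm follow a given $\eta$-chain. Fix a closed $\eta$-chain with $n$ steps and gain $n\eta k$, where $0\le k\le\Delta$. Let $s$ be such that each of its points can be reached from $\vt_1$ in exactly $s$ rounds, padding with zero losses. For MD we may take $s\le\Lambda/\eta+1$ by Lemma~\ref{lem:connect}.

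Following the closed chain for $T-s$ rounds earns regret $(T-s)k$ on average over its $n$ entry points. The best entry point therefore gives $\Reg_T(\eta)\ge(T-s)k-s\Delta\ge Tk-2s\Delta$. The last bound is trivial when $T<s$. Both claims follow by taking the supremum over closed chains, after letting $T\to\infty$ for the first.
\end{proof}

\section{Short Cycles Control All Cycles}\label{app:short}

For a set $I$ of indices, let $P_I$ be the corresponding subsequence of $P$. It has length at most $\ell(P)$, and it is $N$-tame if $P$ is. An $N$-tame path is also $N'$-tame for $N'\le N$. If $P'$ is obtained by deleting the entries strictly between $i$ and $j$, where $i<j$, then direct expansion gives
\begin{equation}\label{eq:delete}
\Gamma(P)=\Gamma(P')+\Gamma(P_{[i,j]})+\ip{\va_j-\va_i}{\z_i-\z_j}.
\end{equation}
For $e\ge0$, call an interval $I$ of indices \emph{$e$-good} if $\Gamma(P_J)\le e\,\ell(P_J)$ for all intervals $J\subseteq I$. A single index is $e$-good. Let $\mathbb B$ be the closed ball of radius $\Delta$ around the origin. For $\rho>0$, fix a partition of $\mathbb B$ into $q(\rho)<\infty$ cells of diameter at most $\rho$.

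\begin{lemma}\label{lem:thin}
Suppose the indices of $P$ are partitioned into $e$-good intervals $I_1,\dots,I_m$. Then some subsequence $P'$ contains the endpoints of each $I_k$, has at most $2q(\rho)$ entries in each $I_k$, and satisfies
\[
\Gamma(P)\le\Gamma(P')+(e+\rho)\sum_{k=1}^m\ell(P_{I_k}).
\]
If $P$ is $N$-tame with $N\ge2mq(\rho)$, then also $\Gamma(P')\le\ell(P)/N$.
\end{lemma}

\begin{proof}
Let $i$ be the first index of $I_k$, and let $j\ge i$ be the last index of $I_k$ whose mark lies in the cell of $\va_i$. Keep $i$ and $j$, delete the indices between them, and repeat from $j+1$ until $I_k$ is exhausted. No cell is used twice, so at most $2q(\rho)$ indices of $I_k$ are kept. By \eqref{eq:delete}, each deletion lowers $\Gamma$ by at most $(e+\rho)\ell(P_{[i,j]})$. The last claim is the definition of tameness.
\end{proof}

The next proof cuts a path into blocks that visit every one of several regions of marks. This is modeled on induction over the alphabet in the combinatorics of words, familiar from work on factorization forests \citep{simon}.

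\begin{proof}[Proof of Proposition~\ref{prop:short}]
For a compact $S\subseteq\mathbb B$, let $E_N(S)$ be the least $e\ge0$ such that $\Gamma(P)\le e\,\ell(P)$ for all $N$-tame paths whose marks are within distance $1/N$ of $S$. It is at most $2\Delta$, nonincreasing in $N$, and nondecreasing in $S$. Put $E(S)=\lim_NE_N(S)$, so that $E(\emptyset)=0$. We must show that $E^*:=E(\mathbb B)$ is zero. Suppose that $E^*>0$.

\medskip\noindent\emph{Step 1: a minimal set of marks.}
Consider a family of compact sets with $E=E^*$ that is totally ordered by inclusion. Its intersection $S$ is nonempty. For each $N$, compactness gives a member $S'$ that lies within $1/(2N)$ of $S$, so $E_N(S)\ge E_{2N}(S')\ge E^*$. Hence $E(S)=E^*$. By Zorn's lemma we can fix a minimal compact $S$ with $E(S)=E^*$. It is not a single point, because a single point has $E_N\le2/N$.

Let $\Pi$ be the orthogonal projection onto $V=\operatorname{span}(S-S)$. Choose $\vp_0,\dots,\vp_k\in S$ with the same affine hull as $S$. There is $\sigma>0$ such that
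\begin{equation}\label{eq:width}
\max_{j,j'}\ip{\vp_j-\vp_{j'}}{\Pi\vv}\ge3\sigma\norm{\Pi\vv}\qquad(\vv\in\R^d).
\end{equation}
Each $S_j=\{\va\in S:\norm{\va-\vp_j}\ge\sigma/2\}$ is a proper compact subset of $S$. By minimality, there are $e\in[0,E^*)$ and $N_0\ge2/\sigma$ with $E_{N_0}(S_j)\le e$ for all $j$.

Fix $\rho>0$ and integers $M\ge1$ and $N\ge\max\{N_0,16Mq(\rho)\}$. Let $P$ be $N$-tame with marks within $1/N$ of $S$, and write $\ell=\ell(P)$.

\medskip\noindent\emph{Step 2: blocks.}
Call an interval \emph{full} if, for every $j$, it has a mark at distance less than $\sigma$ from $\vp_j$. If this fails for $j$, then all marks of the interval are within $1/N$ of $S_j$, because $1/N\le\sigma/2$. So an interval that is not full is $e$-good.

Scanning from the left, cut the indices into shortest full intervals, called \emph{blocks}, followed by a possibly empty remainder that is not full. A block without its last index is not full. Hence each block is a union of at most two $e$-good intervals.

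Arrange the blocks in consecutive groups of $M$, with fewer than $M$ left over. In each complete group select a block $J$ with the least length $\ell(P_J)$. Let $J_1,\dots,J_w$ be the selected blocks and $i_1<\dots<i_w$ their first indices. Then $\sum_l\ell(P_{J_l})\le\ell/M$.

If $w\le1$, the indices split into at most $4M$ good intervals, and Lemma~\ref{lem:thin} gives $\Gamma(P)\le(e+\rho+1/N)\ell$. In the next two steps we assume $w\ge2$.

\medskip\noindent\emph{Step 3: the selected blocks are close along $V$.}
For $l<w$, put $\vv_l=\z_{i_l}-\z_{i_{l+1}}$ and $\lambda_l=\ell(P_{J_l})+\ell(P_{J_{l+1}})$. By \eqref{eq:width} and fullness, there are $u\in J_l$ and $u'\in J_{l+1}$ such that $\vb=\va_u-\va_{u'}$ satisfies $\ip{\vb}{\Pi\vv_l}\ge\sigma\norm{\Pi\vv_l}$. The vector $\vb$ has norm at most $2\Delta$ and lies within $2/N$ of $V$. Tameness gives $\ip{\vb}{\z_u-\z_{u'}}\le\norm{\z_u-\z_{u'}}/N$, and we have $\norm{\z_u-\z_{u'}-\vv_l}\le\lambda_l$. Therefore
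\[
\sigma\norm{\Pi\vv_l}\le\ip{\vb}{\vv_l}+\frac2N\norm{\vv_l}\le\frac3N\norm{\vv_l}+(2\Delta+1)\lambda_l .
\]
Any two marks satisfy $|\ip{\va_i-\va_j}{\vv_l}|\le2\Delta\norm{\Pi\vv_l}+2\norm{\vv_l}/N$. Since $\sum_l\norm{\vv_l}\le\ell$ and $\sum_l\lambda_l\le2\ell/M$, we obtain
\begin{equation}\label{eq:xi}
\sum_{l<w}\max_{i,j}|\ip{\va_i-\va_j}{\vv_l}|\le\xi\ell,
\qquad
\xi:=\frac{2\Delta}{\sigma}\Big(\frac3N+\frac{4\Delta+2}{M}\Big)+\frac2N .
\end{equation}

\medskip\noindent\emph{Step 4: assembling the path.}
Each of the intervals $[0,i_1]$, $[i_l,i_{l+1}]$ and $[i_w,n]$ splits into at most $4M$ good intervals. By Lemma~\ref{lem:thin},
\[
\Gamma(P_{[i_l,i_{l+1}]})\le(e+\rho+1/N)\,\ell(P_{[i_l,i_{l+1}]}).
\]
Apply \eqref{eq:delete} to $P_{[i_1,i_w]}$ once for each $l<w$. By \eqref{eq:xi}, the inner products that appear sum to at most $\xi\ell$, and the remaining path $P_{\{i_1,\dots,i_w\}}$ has $\Gamma\le\xi\ell$. With $\ell_0=\ell(P_{[i_1,i_w]})$, this gives
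\[
\Gamma(P_{[i_1,i_w]})\le(e+\rho+1/N)\ell_0+2\xi\ell .
\]
The path $P^\circ=P_{[0,i_1]\cup[i_w,n]}$ splits into at most $8M$ good intervals, each inside $[0,i_1]$ or $[i_w,n]$. Lemma~\ref{lem:thin} gives $\Gamma(P^\circ)\le\ell/N+(e+\rho)(\ell-\ell_0)$. Finally, apply \eqref{eq:delete} to $P$ with the pair $i_1,i_w$. Since $\z_{i_1}-\z_{i_w}=\sum_l\vv_l$, the inner product there is at most $\xi\ell$. Altogether,
\[
\Gamma(P)\le(e+\rho+2/N+3\xi)\,\ell .
\]
This bound also covers $w\le1$, so $E^*\le E_N(S)\le e+\rho+2/N+3\xi$. Let $N\to\infty$, then $M\to\infty$, then $\rho\downarrow0$. We get $E^*\le e$, a contradiction.
\end{proof}

\section{Other Proofs}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(ii) implies (i).}
Let $\Psi$ be an $\eps$-potential, with $\delta$ as in \eqref{eq:pot}. For MD, $\Psi$ is continuous on a compact set, so $\osc\Psi=\max\Psi-\min\Psi$ is finite. If $\mu(\eta)\le\delta$, then \eqref{eq:residual} and \eqref{eq:pot} give
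\[
\eta\ip{\g_t}{\F(\vt_t)}\le\Psi(\vt_t)-\Psi(\vt_{t+1})+\eps\norm{\vt_{t+1}-\vt_t}+\eta\mu(\eta).
\]
Summing and using \eqref{eq:length},
\[
\frac{\Reg_T(\eta)}T\le\frac{\osc\Psi+\eps\overline W/r}{\eta T}+\eps\Big(1+\frac\Delta r\Big)+\mu(\eta).
\]
For FTRL with $\eta\le\delta$, sum \eqref{eq:pot} along the trajectory and apply Lemma~\ref{lem:floor} with $\norm{\vv}\le\eta T$. This gives
\[
\frac{\Reg_T(\eta)}T\le\frac{B_\lambda}{\eta T}+\lambda\Delta+2\eps .
\]
In both cases, set $\eta=\eta_T$, let $T\to\infty$, and then let $\eps$ and $\lambda$ tend to zero.

\medskip\noindent\emph{(i) implies (iii).}
Suppose that $\kappa(\delta_j)>b>0$ along a sequence $\delta_j\downarrow0$. By Lemma~\ref{lem:lower}, there are increasing integers $T_j\ge j/\delta_j$ such that $\Reg_T(\delta_j)\ge bT$ for all $T\ge T_j$. Put $\eta_T=\delta_j$ for $T_j\le T<T_{j+1}$. Then $\eta_T\to0$ and $T\eta_T\to\infty$, but the regret is linear.

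\medskip\noindent\emph{(iii) implies (ii).}
Fix $\eps>0$. Take $N$ from Proposition~\ref{prop:short} and put $q=q(\eps)$. Choose $\delta$ such that $\kappa\le\min\{N^{-2},\eps/(4q)\}$ on $(0,\delta]$. Regard each chain as a marked path with $\va_i=\F(\z_i)$.

Every chain of length at most $\delta$ is $N$-tame. Indeed, a subsequence with at most $N$ entries and length $\ell'\in(0,\delta]$ closes up to an $\ell'$-chain with at most $N$ steps, whose gain is at most $N\ell'\kappa(\ell')\le\ell'/N$. A subsequence of length zero has $\Gamma=0$. By Proposition~\ref{prop:short}, every interval $I$ of a chain $P$ with $\ell(P_I)\le\delta$ is therefore $\eps$-good.

We claim that every closed $\delta$-chain $P$ has gain $\Gamma(P)\le3\eps\,\ell(P)$. This is already proved if $\ell(P)\le\delta$. Otherwise, cut the indices from the left into maximal intervals $I$ with $\ell(P_I)\le\delta$. Each interval except the last has length more than $\delta$ once the following step is included. So the number of intervals satisfies $m\le\ell(P)/\delta+1\le2\ell(P)/\delta$. The subsequence $P'$ of Lemma~\ref{lem:thin} retains the endpoints of all intervals, so it is a closed $\delta$-chain with at most $2qm$ steps. Hence
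\[
\Gamma(P)\le2qm\,\delta\kappa(\delta)+2\eps\,\ell(P)\le3\eps\,\ell(P).
\]

Define the cost of a $\delta$-chain as
\[
\sum_{i<n}\big(\ip{\F(\z_i)}{\z_{i+1}-\z_i}+3\eps\norm{\z_{i+1}-\z_i}\big),
\]
and let $\Psi(\vt)$ be the infimum of the costs of $\delta$-chains from $\vt_1$ to $\vt$. Such chains exist because $\Theta$ is connected. Closed chains have nonnegative cost by the claim. Thus $\Psi(\vt)$ is at least minus the cost of any fixed chain from $\vt$ back to $\vt_1$, and $\Psi$ is finite. Appending one step to a chain shows that $\Psi$ is a $3\eps$-potential.

\medskip\noindent\emph{Condition (iv).}
It is a special case of (i). Conversely, for MD, (iv) and Lemma~\ref{lem:lower} give $\kappa(\eta_T)\to0$ for $\eta_T=T^{-1/2}$. Since $\delta\kappa(\delta)$ is nondecreasing and $\eta_T\le2\eta_{T+1}$,
\begin{equation}\label{eq:fill}
\kappa(\delta)\le2\kappa(\eta_T)\qquad\text{for }\eta_{T+1}\le\delta\le\eta_T .
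\end{equation}
This proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
A function satisfying \eqref{eq:semi} is an $\eps$-potential for every $\eps$, so Theorem~\ref{thm:main} gives no regret.

Conversely, no regret yields $(1/k)$-potentials $\Psi_k$, which we normalize by $\Psi_k(\vt_1)=0$. Let $A$ be the quasiconvexity constant. By Lemma~\ref{lem:chain}, $\Psi_k$ is $A(\Delta+1/k)$-Lipschitz and $\Psi_k-\Psi_l$ is $A(1/k+1/l)$-Lipschitz. So $\Psi_k$ converges pointwise to an $A\Delta$-Lipschitz function $\Psi$, and $\Psi-\Psi_k$ is $(A/k)$-Lipschitz. Thus $\Psi$ is a $((1+A)/k)$-potential for every $k$. Inequality \eqref{eq:semi} holds with $\omega(0)=0$ and
\[
\omega(s)=\sup_{0<\norm{\vt'-\vt}\le s}\frac{\big(\Psi(\vt')-\Psi(\vt)-\ip{\F(\vt)}{\vt'-\vt}\big)_+}{\norm{\vt'-\vt}},
\]
which is finite and tends to zero with $s$.

For OGD, Lemma~\ref{lem:chain} shows that any $\Psi$ in \eqref{eq:semi} is $\Delta$-Lipschitz on $K$, so $\osc\Psi\le\Delta^2$. Also $\norm{\x_{t+1}-\x_t}\le\eta$. Combining \eqref{eq:residual} with \eqref{eq:semi} and summing gives the stated bound.
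\end{proof}

\subsection{Proofs for Section~\ref{sec:cont}}

\begin{proof}[Proof of Theorem~\ref{thm:continuous}]
Under the assumptions, $\F$ is uniformly continuous on $\Theta$. If there is no regret, Theorem~\ref{thm:main} and Lemma~\ref{lem:chain} bound the absolute value of each circulation by $\eps$ times the length of the loop, for every $\eps>0$. This gives \eqref{eq:circ}.

Now assume \eqref{eq:circ}. For FTRL, line integrals define a $C^1$ function $\Psi$ on $\R^d$ with $\nabla\Psi=\F$. By uniform continuity it is an $\eps$-potential for every $\eps$.

For MD, Lemma~\ref{lem:connect} closes any Lipschitz path $\gamma$ in $\Theta$ by a path of length at most $\Lambda$. Hence
\begin{equation}\label{eq:bounded}
\Big|\int_\gamma\ip{\F}{\dd\vt}\Big|\le\Delta\Lambda .
\end{equation}
Suppose that $\kappa(\delta_j)>b>0$ along $\delta_j\downarrow0$, and fix $H>\Delta\Lambda/b$. Follow a closed chain that witnesses $\kappa(\delta_j)>b$ for $n_j=\lceil H/\delta_j\rceil$ steps from its best entry point. This gives a $\delta_j$-chain $\z^j_0,\dots,\z^j_{n_j}$ with gain at least $bn_j\delta_j\ge bH$.

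Let $\gamma_j$ be piecewise linear with $\gamma_j(i/n_j)=\z_i^j$. It is $(H+\delta_j)$-Lipschitz. Along a subsequence, $\gamma_j$ converges uniformly to a Lipschitz path $\gamma$ in $\Theta$, and $\gamma_j'$ converges weakly in $L^2$ to $\gamma'$. The step functions $\F_j(s)=\F(\z^j_{\lfloor n_js\rfloor})$ converge uniformly to $\F\circ\gamma$. Therefore
\[
bH\le-\int_0^1\ip{\F_j(s)}{\gamma_j'(s)}\,\dd s\;\longrightarrow\;-\int_\gamma\ip{\F}{\dd\vt},
\]
which contradicts \eqref{eq:bounded}. So $\kappa(\delta)\to0$, and Theorem~\ref{thm:main} applies.

Next suppose that $\F=\nabla\Psi$ on $\Theta$, with $\Psi$ differentiable near $\Theta$. For a Lipschitz loop $\gamma$ in $\Theta$, the continuous function $\Psi\circ\gamma$ has all its Dini derivatives bounded by $\Delta\operatorname{Lip}(\gamma)$. It is therefore Lipschitz, with derivative $\ip{\F(\gamma)}{\gamma'}$ almost everywhere. Integrating gives \eqref{eq:circ}.

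Finally, consider MD with $R$ strongly convex and $\nabla R$ Lipschitz, so that $Q$ is Lipschitz too. For a Lipschitz loop $\gamma$ in $\Theta$ and $\lambda\in(0,1]$, the loop $\nabla R((1-\lambda)Q(\gamma)+\lambda\vc)$ lies in $\nabla R(\inte K)$. These loops are uniformly Lipschitz and converge uniformly to $\gamma$ as $\lambda\downarrow0$. Their circulations converge to that of $\gamma$ by the weak convergence argument above.
\end{proof}

\subsection{Proofs for Section~\ref{sec:rates}}

Below, $C$ denotes constants that do not depend on $T$, $\eta$ or the states. For smooth MD, $R$ is strongly convex and $\nabla R:K\to\Theta$ is bi-Lipschitz. So $\Theta$ is quasiconvex, and we may take $\mu(s)=Cs$.

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Assume (ii). For smooth MD, \eqref{eq:residual} and \eqref{eq:semi} give
\[
\eta\ip{\g_t}{\F(\vt_t)}\le\Psi(\vt_t)-\Psi(\vt_{t+1})+C\eta^{1+\alpha}+C\eta^2,
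\]
and $\Psi$ is bounded. For FTRL, Lemma~\ref{lem:floor} with $\lambda=0$ and $\eps\downarrow0$ gives $\Reg_T(\eta)\le B_0/\eta+L\eta^\alpha T$. This proves (i) in both cases, and (iii) follows from (i) by substitution.

Now assume (i), or assume (iii) for smooth MD. Then
\[
\kappa(\delta)\le C\delta^\alpha\qquad(\delta>0).
\]
For $\delta\ge1$ this holds because $\kappa\le\Delta$. For $\delta\le1$, it follows from (i) by the first part of Lemma~\ref{lem:lower}. It follows from (iii) by the second part of that lemma and \eqref{eq:fill}, which also holds for $\eta_T=T^{-1/(1+\alpha)}$. Closed chains with two steps now give
\begin{equation}\label{eq:two}
\ip{\F(\vt')-\F(\vt)}{\vt'-\vt}\le C\norm{\vt'-\vt}^{1+\alpha}\qquad(\vt,\vt'\in\Theta).
\end{equation}
By Theorem~\ref{thm:main} and Corollary~\ref{cor:single}, some $\Psi$ is an $\eps$-potential for every $\eps$. For this $\Psi$, Lemma~\ref{lem:chain} holds with $\eps=0$.

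Fix $\vt,\vt'\in\Theta$ and put $\vv=\vt'-\vt$. For FTRL let $\gamma(s)=\vt+s\vv$. For smooth MD let $\gamma(s)=\nabla R((1-s)Q(\vt)+sQ(\vt'))$. In both cases $\norm{\gamma(s)-\vt}\le Cs\norm{\vv}$, and
\[
\Big\lVert\gamma'(s)-\frac{\gamma(s)-\vt}{s}\Big\rVert\le C\norm{\vv}^{1+\alpha}.
\]
Indeed, the left side is zero for FTRL. For smooth MD it is at most $C\norm{\vv}^2$ because $\nabla^2R$ is Lipschitz, and $\Theta$ is bounded. Applying \eqref{eq:two} to the pair $\vt,\gamma(s)$ yields
\[
\Psi(\vt')-\Psi(\vt)-\ip{\F(\vt)}{\vv}
=\int_0^1\ip{\F(\gamma(s))-\F(\vt)}{\gamma'(s)}\,\dd s
\le C\norm{\vv}^{1+\alpha}\int_0^1(s^\alpha+1)\,\dd s .
\]
This is (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prox}]
Write $\vt=\nabla R(\x)$, $\vt'=\nabla R(\x')$ and $\vp_\lambda(\x)=\x-\lambda\F(\vt)$. For $\lambda\in(0,1]$, the point $\vp_\lambda(\x)$ lies in $K$. The quantity
\[
R^*(\vt')-R^*(\vt)-\ip{\x}{\vt'-\vt}=D_R(\x,\x')
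\]
lies between two positive multiples of $\norm{\vt'-\vt}^2$. Through the substitution $u=R^*-\lambda\Psi$, condition (ii) of Theorem~\ref{thm:rates} with $\alpha=1$ is therefore equivalent to the existence of $\lambda\in(0,1]$ and $u:\Theta\to\R$ with
\begin{equation}\label{eq:sub}
u(\vt')\ge u(\vt)+\ip{\vp_\lambda(\x)}{\vt'-\vt}\qquad(\vt,\vt'\in\Theta).
\end{equation}
It remains to match \eqref{eq:sub} with proximality. This is the conjugacy argument of \citet{gn}.

Given \eqref{eq:sub}, put $u^*(\y)=\sup_{\vt'\in\Theta}\{\ip{\vt'}{\y}-u(\vt')\}$. This function is finite and Lipschitz, because $\Theta$ is bounded and $u$ is bounded below. We have $u^*(\y)-\ip{\vt}{\y}\ge-u(\vt)$ for all $\y$, with equality at $\y=\vp_\lambda(\x)$ by \eqref{eq:sub}. For $f=u^*-R$, the left side differs from $f(\y)+D_R(\y,\x)$ by a term independent of $\y$. So $\vp_\lambda(\x)$ is a minimizer.

Conversely, given $f$, put $u(\vt)=\max_{\y\in K}\{\ip{\vt}{\y}-f(\y)-R(\y)\}$. The maximum is attained at $\vp_\lambda(\x)$. Using that point as a candidate in $u(\vt')$ gives \eqref{eq:sub}.
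\end{proof}

\end{document}
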